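\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\calm}{\mathcal{M}}
\newcommand{\call}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Orbital Stabilization via Immersion and Invariance:\\ Two Counterexamples and a Short Proof under Added Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Immersion and Invariance produces oscillations by embedding a target oscillator in the closed loop as an attractive invariant manifold. A theorem of Ortega, Yi, Romero and Astolfi asserts that the resulting periodic solutions are orbitally attractive. We show that this is false as stated, and that trajectories need not converge to any periodic orbit. We then give a short proof of a corrected result. If, in addition, all target solutions are periodic with locally bounded periods, then every trajectory whose distance to the manifold is integrable converges to a single orbit, possibly an equilibrium. A prescribed orbit is attractive if it is exponentially stable within the manifold and the manifold is stable near it. The result is illustrated with mechanical and power electronics examples.
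\end{abstract}

\section{Introduction}
\label{sec1}

The Immersion and Invariance (I\&I) technique of \cite{ASTORT} has three ingredients: a target dynamics of low dimension, a manifold that carries a copy of it, and a feedback that steers the state to this manifold with bounded trajectories. In \cite[Proposition 1]{OYRA} the target is taken to be an oscillator, and it is concluded that its periodic solutions become orbitally attractive in closed loop. This result has since been applied to underactuated mechanical systems, see for instance \cite{ROMYI}.

The conclusion in \cite{OYRA} can be read in three ways.
\begin{itemize}
\item[\bf R1] As printed: the image of a periodic orbit of the target is attractive.
\item[\bf R2] As in its Remark 2: each trajectory converges to the image of some periodic orbit of the target.
\item[\bf R3] As in its Remark 1: {\bf R1} holds if the orbit is attractive for the target.
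\end{itemize}
We show that all three are false, so \emph{the theorem cannot be proved at full strength, and our positive result has additional hypotheses}. The gap is the last implication of the proof in \cite{OYRA}, which passes from convergence to the manifold to convergence to an orbit inside it. We prove the part that survives under the original assumptions, namely invariance and attractivity of the manifold. We then recover {\bf R2} for targets whose solutions are all periodic with locally bounded periods, provided the distance to the manifold is integrable. We recover {\bf R3} for orbits that are exponentially stable within the manifold, provided the manifold is stable near them. One estimate gives both results.

That a vanishing perturbation can change the limit behavior of a system is well known \cite{THI,MST}. Reduction theorems \cite{SEIFLO,ELHMAG} transfer asymptotic stability from an invariant set to the whole space, and they contain our version of {\bf R3}, for which we offer only a short proof. The drift caused by a non-integrable transverse coordinate, on which our first counterexample rests, appears in an example of \cite{ELHMAG} concerning an equilibrium. Reduction theorems do not give {\bf R2}, because a member of a continuum of periodic orbits is not asymptotically stable. Convergence to one member of such a family is studied in \cite{HALSTO,AUL} under hyperbolicity conditions, and in \cite{ILY} for perturbed systems written in amplitude and angle coordinates. Our argument needs no linearization, special coordinates or first integral. It borrows the idea of quasi-Fej\'er monotonicity from optimization \cite{COM}: a distance that grows only by summable amounts becomes monotone once the remaining errors are added to it.

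Section \ref{sec2} states and proves the corrected result. Section \ref{sec3} contains the counterexamples and revisits three designs of \cite{OYRA}. Section \ref{sec4} concludes.

\medskip
\noindent{\bf Notation.} Mappings are smooth, $|\cdot|$ is the Euclidean norm, $\nabla\pi^\top$ is the Jacobian of $\pi$, and $J:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Invariance means forward invariance. A trajectory converges to a set if its distance to the set tends to zero, and a set is attractive if all trajectories starting near it converge to it. Limit points refer to $t\to\infty$. Constant solutions count as periodic, with any positive period. Some coordinates may be angles, measured with the flat distance; the proof is unchanged.

\section{Problem Formulation and Main Result}
\label{sec2}

Consider the system
\begin{equation}
\label{sys}
\dot x=f(x)+g(x)u,\qquad x\in\rea^n,\quad u\in\rea^m,\quad m<n,
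\end{equation}
with $g$ of full rank. Let $p<n$ and let
\[
\alpha:\rea^p\to\rea^p,\quad \pi:\rea^p\to\rea^n,\quad \phi:\rea^n\to\rea^{n-p},\quad v:\rea^n\times\rea^{n-p}\to\rea^m .
\]
These define the closed loop
\begin{equation}
\label{cl}
\dot x=F(x):=f(x)+g(x)v(x,\phi(x)).
\end{equation}
The assumptions of \cite{OYRA} are as follows.
\begin{itemize}
\item[\bf A1] (Target oscillator) The target $\dot\xi=\alpha(\xi)$ has non-constant periodic solutions $\xi_\star$, indexed by their initial conditions.
\item[\bf A2] (Immersion condition) The vector $w(\xi):=\nabla\pi^\top(\xi)\alpha(\xi)-f(\pi(\xi))$ satisfies $g^\perp(\pi(\xi))w(\xi)=0$ for all $\xi$, where $g^\perp$ is a full-rank left annihilator of $g$.
\item[\bf A3] (Implicit manifold) $\calm:=\{x\mid\phi(x)=0\}=\pi(\rea^p)$.
\item[\bf A4] (Attractivity and boundedness) $v(\pi(\xi),0)=(g^\top g)^{-1}g^\top w(\xi)$, with $g$ evaluated at $\pi(\xi)$. Every trajectory of \eqref{cl} is bounded, and $z(t):=\phi(x(t))\to0$.
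\end{itemize}
In \cite{OYRA}, {\bf A4} is written for an auxiliary system in $(x,z)$. The two forms are equivalent, because in that system $z-\phi(x)$ is constant and initially zero.

By {\bf A4} the flow $\Phi_t$ of \eqref{cl} exists for all $t\ge0$. By a \emph{target orbit} we mean a set $\Gamma=\{\pi(\xi_\star(t))\mid t\ge0\}$, where $\xi_\star$ is a periodic solution of the target. Along a trajectory we write
\[
d(t):=\dist(x(t),\calm),\qquad D(t):=\dist(x(t),\Gamma).
\]
We add a condition on $\Gamma$ that involves only the motion on $\calm$.
\begin{itemize}
\item[\bf A5] (Return condition) There are $r>0$, $\tau\ge1$ and $\lambda\in[0,1]$ such that, for each $y\in\calm$ with $\dist(y,\Gamma)\le r$, some $s\in[1,\tau]$ satisfies
\[
\dist(\Phi_s(y),\Gamma)\le\lambda\dist(y,\Gamma).
\]
\end{itemize}
It holds in the two cases of interest. If the points of $\calm$ near $\Gamma$ are periodic with periods at most $T$, take $\lambda=1$, $\tau=1+T$, and let $s$ be the least multiple of the period that is at least $1$. If $\Gamma$ is exponentially stable for the flow on $\calm$, take $\lambda=1/2$ and $s=\tau$ large.

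\begin{proposition}
\label{pro1}
Consider the system \eqref{cl} under {\bf A1}--{\bf A4}.
\begin{itemize}
\item[\rm(i)] The mapping $\pi$ sends target solutions to solutions of \eqref{cl}, the set $\calm$ is invariant, and $d(t)\to0$ along every trajectory.
\item[\rm(ii)] Let a target orbit $\Gamma$ satisfy {\bf A5}. A trajectory with a limit point on $\Gamma$ converges to $\Gamma$, provided that $\lambda<1$ or $d\in\call_1$.
\item[\rm(iii)] Suppose that all target solutions are periodic, and that those with $\pi(\xi(0))$ in any given bounded set have periods bounded from above. Then every trajectory with $d\in\call_1$ converges to a single target orbit, possibly an equilibrium.
\item[\rm(iv)] Let a target orbit $\Gamma$ satisfy {\bf A5} with $\lambda<1$. Suppose that $\calm$ is stable near $\Gamma$, in the sense that $\sup_{t\ge0}d(t)\to0$ as $D(0)\to0$. Then $\Gamma$ is stable and attractive.
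\end{itemize}
\end{proposition}

\begin{proof}
(i) By {\bf A2}, $w$ lies in the range of $g$, so $g(g^\top g)^{-1}g^\top w=w$. With {\bf A3} and {\bf A4} this gives $F(\pi(\xi))=\nabla\pi^\top(\xi)\alpha(\xi)$, which is the first claim. Hence a solution starting in $\calm$ stays there for a short time, and therefore forever, since $\calm$ is closed. Each trajectory is bounded and $\phi$ vanishes at its limit points, so $d(t)\to0$.

(ii) Let $L\ge1$ be a common Lipschitz constant of the maps $\Phi_\sigma$, $0\le\sigma\le\tau$, on the compact set $N:=\{x\mid\dist(x,\Gamma)\le r\}$. Fix $t$ with $D(t)\le r/(2L)$. Comparing $x(t)$ with a nearest point of the invariant set $\Gamma$ gives
\begin{equation}
\label{one}
D(t+\sigma)\le LD(t)\le r/2,\qquad 0\le\sigma\le\tau .
\end{equation}
As $d\le D$, the points $x(t+\sigma)$ and their nearest points in $\calm$ all lie in $N$. Let $y\in\calm$ be nearest to $x(t)$, and take $s$ from {\bf A5}. Then
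\begin{equation}
\label{two}
D(t+s)\le|\Phi_s(x(t))-\Phi_s(y)|+\lambda\dist(y,\Gamma)\le\lambda D(t)+2Ld(t).
\end{equation}
Since $\calm$ is invariant, the comparison used for \eqref{one} also gives $d(t+s)\le Ld(t+\sigma)$ for $0\le\sigma\le s$. Integrating in $\sigma$ and using $s\ge1$,
\begin{equation}
\label{three}
d(t+s)\le L\int_t^{t+s}d(\sigma)\,\mathrm d\sigma .
\end{equation}
Define
\[
W(t):=\begin{cases}
D(t)+2Ld(t)+2L^2\displaystyle\int_t^\infty d(\sigma)\,\mathrm d\sigma, & \lambda=1,\\[2ex]
\max\Big\{D(t),\ \dfrac{2L}{1-\lambda}\,\displaystyle\sup_{\sigma\ge t}d(\sigma)\Big\}, & \lambda<1.
\end{cases}
\]
In both cases $D\le W$, and $W(t)-D(t)\to0$ as $t\to\infty$. Moreover $W(t+s)\le W(t)$. For $\lambda=1$ this follows from \eqref{two} and \eqref{three}. For $\lambda<1$ the supremum does not increase, and \eqref{two} gives $D(t+s)\le\lambda W(t)+(1-\lambda)W(t)$.

If $W(t_0)\le r/(2L)$, this step can thus be repeated indefinitely. It produces times $t_k$ with $1\le t_{k+1}-t_k\le\tau$ and $D(t_k)\le W(t_k)\le W(t_0)$. By \eqref{one},
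\begin{equation}
\label{key}
W(t_0)\le \frac r{2L}\quad\Longrightarrow\quad\sup_{t\ge t_0}D(t)\le LW(t_0).
\end{equation}
A limit point on $\Gamma$ means $\liminf D=0$, hence $\liminf W=0$, and \eqref{key} yields $D(t)\to0$.

(iii) The trajectory has a limit point in $\calm$. This point lies on a target orbit, which satisfies {\bf A5} with $\lambda=1$. Apply (ii).

(iv) Here $W(0)\to0$ as $D(0)\to0$, so \eqref{key} with $t_0=0$ gives stability. For small $D(0)$, \eqref{two} and $d\to0$ give $\limsup D(t_k)\le\lambda\limsup D(t_k)<\infty$. Hence $D(t_k)\to0$, and $D(t)\to0$ by \eqref{one}.
\end{proof}

\begin{remark}
\label{rem1}
If all target solutions are periodic, $\calm$ is the union of the target orbits. Claim (i) then says that the family, \emph{as a set}, attracts every trajectory. This weak form of the statement in \cite{OYRA} needs nothing further. The bound on the periods in (iii) is automatic when all solutions share one period.
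\end{remark}

\begin{remark}
\label{rem2}
In the examples of \cite{OYRA} the coordinates split as $x=(x_a,x_b)$, with $\phi(x)=x_b-\beta(x_a)$. Then $(x_a,\beta(x_a))\in\calm$, so $d\le|z|$. For such $\phi$, an exponentially stable $z$-dynamics ensures both $d\in\call_1$ and the stability of $\calm$ required in (iv).
\end{remark}

\section{Examples}
\label{sec3}

The first two examples disprove {\bf R1}--{\bf R3}. The last two subsections apply Proposition \ref{pro1} to designs of \cite{OYRA}.

\subsection{A harmonic oscillator with drifting amplitude}
\label{sub31}

Let $x_a=(x_1,x_2)$, $x_b=(x_3,x_4)$, $u\in\rea^2$, and consider
\[
\dot x_a=Jx_a+2x_3x_4\,x_a,\qquad \dot x_b=u,
\]
with
\[
\alpha(\xi)=J\xi,\quad \pi(\xi)=(\xi,0),\quad \phi(x)=x_b,\quad v=|x_b|^2Jx_b-|x_b|^4x_b .
\]
All target solutions have period $2\pi$, $w=0$, and $v=0$ on $\calm$. Thus {\bf A1}--{\bf A3} and the constraint in {\bf A4} hold, and trajectories in $\calm$ are bounded. Off $\calm$, write $x_b=\rho(\sin\theta,\cos\theta)$. Then $\dot\rho=-\rho^5$ and $\dot\theta=\rho^2$, so
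\[
\rho(t)=\big(\rho(0)^{-4}+4t\big)^{-1/4}\to0,\qquad\theta(t)\to\infty .
\]
For $x_a\neq0$ we have
\[
\frac{\mathrm d}{\mathrm dt}\ln|x_a|=2\rho^2\sin\theta\cos\theta=\frac{\mathrm d}{\mathrm dt}\sin^2\theta ,
\]
and therefore
\[
|x_a(t)|=\kappa\exp\big(\sin^2\theta(t)\big)
\]
for a constant $\kappa>0$. If $x_a(0)=0$, then $x_a\equiv0$. All trajectories are bounded, and {\bf A4} holds.

Since $\rho$ decreases strictly off $\calm$, every periodic orbit lies in $\calm$, where $|x_a|$ is constant along solutions. But if $x_a(0)\ne0$ and $x_b(0)\neq0$, then $|x_a(t)|$ takes both values $\kappa$ and $e\kappa$ at arbitrarily large times. Hence \emph{from an open dense set of initial conditions the state converges to no periodic orbit}. This disproves {\bf R1} and {\bf R2}. It also shows that $d\in\call_1$ cannot be dropped from (iii).

\begin{remark}
The rate must be imposed on $d$, and not merely on $z$. Replace $\phi$ by the smooth mapping $\exp(-|x_b|^{-4})x_b$, extended by zero on $\calm$. The closed loop is unchanged and {\bf A1}--{\bf A4} still hold, but now $|z(t)|\le e^{-4t}|x_b(0)|$.
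\end{remark}

\subsection{A stable target cycle that is not attractive}
\label{sub32}

Let $x_a\in\rea^2$, $q:=|x_a|^2$, and consider
\[
\dot x_a=Jx_a-\big[(q-1)(q-2)+x_3^2\big]x_a,\qquad\dot x_3=u,
\]
with
\[
\alpha(\xi)=J\xi-(|\xi|^2-1)(|\xi|^2-2)\xi,\quad\pi(\xi)=(\xi,0),\quad\phi(x)=x_3,\quad v=(q-1)z .
\]
The circle $|\xi|^2=2$ is an exponentially stable limit cycle of the target. Again $w=0$, and $v=0$ on $\calm$. In closed loop
\[
\dot q=-2q\big[(q-1)(q-2)+z^2\big],\qquad\dot z=(q-1)z .
\]
Thus $q(t)\le\max\{q(0),2\}$, solutions exist for all $t\ge0$, and those in $\calm$ are bounded.

Let $z(0)\neq0$, and suppose that $q(t)\ge1$ for all $t$. Then $|z|$ is nondecreasing, and
\[
\frac{\mathrm d}{\mathrm dt}\ln q=2(q-1)(2-q)-2z^2 .
\]
If $|z|$ is unbounded, the right-hand side tends to $-\infty$. If $|z|$ is bounded, the equation for $z$ gives $q-1\in\call_1$, while the right-hand side is at most $2(q-1)-2z(0)^2$. Either way $\ln q\to-\infty$, a contradiction. So $q$ falls below $1$. From then on $q$ is nonincreasing, and both $q$ and $z$ decay exponentially.

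Hence {\bf A1}--{\bf A4} hold, yet \emph{every trajectory starting off $\calm$ converges to the origin}. This disproves {\bf R3}, and shows that stability of $\calm$ cannot be dropped from (iv).

\subsection{Mechanical systems}

In the linear example of \cite{OYRA} the closed loop is
\[
\dot x_a=Jx_a+z,\qquad\dot z=-z,\qquad z=x_b-Jx_a .
\]
Trajectories are bounded, because $|x_a(t)|\le|x_a(0)|+|z(0)|$. By (iii) and Remark \ref{rem2}, each converges to one target orbit. Even here {\bf R1} fails, since every orbit has other periodic orbits arbitrarily close to it.

For the inertia wheel pendulum, use the coordinates $(x_1,x_3,z)$, with $x_1$ an angle and $z\in\rea^2$. The closed loop of \cite{OYRA} takes the form
\[
\dot x_1=x_3,\qquad\dot x_3=-a\sin x_1+\ell^\top z,\qquad\dot z=A_z z,
\]
with $a>0$, $\ell$ constant and $A_z$ Hurwitz. The energy $H:=\frac12x_3^2+a(1-\cos x_1)$ satisfies
\[
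\Big|\frac{\mathrm d}{\mathrm dt}\sqrt{1+H}\Big|=\frac{|x_3|\,|\ell^\top z|}{2\sqrt{1+H}}\le|\ell^\top z|\in\call_1,
\]
so trajectories are bounded. On $\calm$, the points with $H\notin\{0,2a\}$ lie on oscillations or rotations, whose periods are locally bounded. By (ii), a trajectory either converges to one such orbit or has all its limit points in $\calm$ at the energy of the center or of the separatrix.

The cart-pendulum controllers of \cite{OYRA} have singularities. They fall outside the global setting of Section \ref{sec2}, and we do not treat them.

\subsection{DC-AC converter}

The design of \cite{OYRA} has $z=x_b-\beta(x_a)$, $\pi(\xi)=(\xi,\beta(\xi))$, and the closed loop
\[
\dot x_a=(A^2-|x_a|^2)x_a+\omega Jx_a+z/C,\qquad\dot z=-\mu z,
\]
with positive constants $A,\omega,C,\mu$. Trajectories are bounded, since $z$ is bounded and the cubic term dominates for large $|x_a|$. The circle $|\xi|=A$ is exponentially stable for the target and attracts all its nonzero solutions. As $\pi$ is a graph, the image $\Gamma$ of this circle satisfies {\bf A5} with $\lambda=1/2$. By (iv) and Remark \ref{rem2}, $\Gamma$ is stable and attractive.

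Moreover, the limit set of any trajectory is a closed invariant subset of $\calm$. It therefore meets $\Gamma$ unless it equals $\{\pi(0)\}$. By (ii), every trajectory converges to $\Gamma$ or to the equilibrium $\pi(0)$.

\section{Concluding remarks}
\label{sec4}

The I\&I assumptions make the manifold invariant and attractive, but they do not ensure convergence to a periodic orbit. For a family of periodic orbits with locally bounded periods that fills the manifold, it suffices to add that the distance to the manifold is integrable. For an exponentially stable cycle on the manifold, it suffices to add that the manifold is stable near the cycle. Neither addition can simply be removed. We have not determined whether the bound on the periods in (iii) can be removed.

\end{document}
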